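# The Cost of Overfitting for Kernel Based Large-margin Unified Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-margin unified machines (LUMs) avoid the data piling of the support vector machine (SVM) by using a loss that has no zero and decays like $t^{-q}$. In existing error bounds this slow decay is an obstacle. We ask what it does when the regularization is so weak that mislabelled points are fitted. For the Sobolev kernel of order $\nu\in(1/2,1)$ on an interval, with labels flipped with probability $\rho$, we determine the limiting excess misclassification error up to constant factors. With $\theta=1/((2\nu-1)(q+1))$, it has order $\rho$ if $\theta<1$, order $\rho/\log(1/\rho)$ if $\theta=1$, and order $\rho^\theta$ if $\theta>1$. For the SVM it is at least of order $\rho$. We also treat the Laplace kernel in dimension $d>q+1$. There, one wrong label among $m$ correct ones spoils a region of volume of order $m^{-d/(q+1)}$ for LUMs, against at least $m^{-1}$ for the SVM.

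**Keywords:** LUMs, distance-weighted discrimination, tempered overfitting, kernel methods, maximum principle

**AMS Subject Classification Numbers.** 68Q32, 62H30, 31C25

## 1 Introduction

This paper is about the error of kernel based LUMs that fit noisy labels.

Let $X\subset\mathbb R^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $P$ on $X\times\{-1,1\}$ with marginal $P_X$. The misclassification error of a classifier $\mathcal C$ is $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$, and $f_c$ denotes the Bayes rule. Liu, Zhang and Wu [16] introduced the following losses.

**Definition 1.** For $0\le p<\infty$ and $0<q<\infty$, the LUM loss is
$$V(t)=\begin{cases}1-t,& t<\frac p{1+p},\\[2pt] \frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,& t\ge\frac p{1+p}.\end{cases}\tag{1.1}$$

The choice $p=q=1$ gives distance-weighted discrimination (DWD). It was designed in [18] to prevent data piling, the tendency of the SVM to give many sample points the same margin. The limit $p\to\infty$ is the hinge loss $(1-t)_+$ of the SVM. Given a Mercer kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, the kernel based LUM is the sign of
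$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|_{\mathcal H_K}^2\Big\}.\tag{1.2}$$

Consistency of kernel DWD was proved in [20]. Fan and Xiang [8] obtained learning rates for (1.2) with $\lambda=m^{-\alpha}$, $\alpha\le1$. Their main difficulty is that $V$ has no zero, so that the minimizer $f_P$ of the expected loss is large where the labels are nearly deterministic. Their rates deteriorate as $q$ decreases. We ask whether the same feature can help. When $\lambda$ is very small, a wrong label is fitted by a spike of the wrong sign. Correctly classified points never stop contributing to a LUM. Do they make the spike narrower?

Much is known about other methods that fit noise in fixed dimension. Least squares kernel interpolation is inconsistent [19, 4], with lower bounds proportional to the noise variance [10]; see also [12]. Error that persists as $m\to\infty$ but is controlled by the noise is called tempered overfitting [17]. If labels are flipped with probability $\rho$, the excess error has order $\rho$ for the nearest neighbor rule [5] and for univariate ReLU networks that locally maximize the margin [14]. For tempered Nadaraya–Watson interpolators it lies between a power of $\rho$ and $\rho$ times a logarithmic factor [1]. Consistency can be restored by singular local averaging [7], or by kernels that change with $m$ [10]. Polynomially tailed losses lead to different classifiers from the SVM as $\lambda\to0$, with possibly poor margins [11], and they can help with importance weighting under label shift in high dimension [21].

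Our purpose is to find the order in $\rho$ of $\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)$ when $m\to\infty$ and $\lambda$ is small enough to fit the noise. As far as we know, this gives the first proof that overfitting in a fixed RKHS and a fixed dimension can cost a positive amount of smaller order than the noise level.

## 2 Key Properties and Main Results

### 2.1 Properties of the Loss and the Kernel

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p,q$, the kernel, and the density bound $b$ in Assumption 2.1 below. They never depend on $\rho$, $m$ or $\lambda$. Differentiating (1.1) gives our first lemma.

**Lemma 1.** *For $\tau>0$ put $V_\tau(u)=\tau^{-q}V(u/\tau)$ and $a=-V_\tau'$. Then $a$ is continuous and nonincreasing, $V_\tau(u)\le Cu^{-q}$ for $u>0$, and*
$$c(\tau+u_+)^{-q-1}\le a(u)\le C(\tau+u_+)^{-q-1},\qquad u\in\mathbb R.\tag{2.1}$$

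Except in Theorem 3, we take $X=[0,1]$ and the Matérn kernel
$$K(x,x')=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i(x-x')\zeta}}{(1+\zeta^2)^{\nu}}\,d\zeta,\qquad \frac12<\nu<1,\tag{2.2}$$
whose RKHS is the Sobolev space $H^\nu$. Put
$$\beta=2\nu-1\in(0,1),\qquad \theta=\frac1{\beta(q+1)}.$$

In the proofs we stretch $X$ to $[0,m]$, and keep writing $x_i$ and $f_c$ for the stretched inputs and Bayes rule. Let $k(x,x')=\phi(x-x')=m^\beta K(x/m,x'/m)$ and $k_x=k(x,\cdot)$. Write $\langle\cdot,\cdot\rangle$ for the inner product of the RKHS of $k$ on $\mathbb R$, and put $\omega=\phi(0)-\phi$. With $\tau=(2\lambda m^{2\nu})^{1/(q+2)}$ and $f(x)=\tau f_{\mathbf z}(x/m)$, the optimality condition for (1.2) is
$$f=\sum_{i=1}^my_i\alpha_ik_{x_i},\qquad \alpha_i=a(y_if(x_i)).\tag{2.3}$$

We call a finite sum $g=\sum_je_jk_{t_j}$ with distinct $t_j$ a *potential*, and $e_j$ its *charge* at $t_j$. The next lemma is standard in the theory of Dirichlet forms [9]. A proof is included in the Appendix.

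**Lemma 2.** *(i) The function $\phi$ is positive, even, decreasing on $[0,\infty)$ and smooth away from $0$. There is an even function $J\ge0$ such that*
$$\langle g,h\rangle=m^{-2\nu}\!\int gh+\frac12\iint(g(s)-g(t))(h(s)-h(t))J(s-t)\,ds\,dt.\tag{2.4}$$
*For $0<|t|\le10m$,*
$$c|t|^\beta\le\omega(t)\le C|t|^\beta,\qquad c|t|^{-2-\beta}\le J(t)\le C|t|^{-2-\beta},\tag{2.5}$$
*and the upper bounds hold for all $t\neq0$.*

*(ii) (Maximum principle) Let $u\ge0$. If a potential $g$ satisfies $g\le u$ at every point where its charge is positive, then $g\le u$ on $\mathbb R$.*

Applying (ii) to $k_s-k_t$ shows that $\omega$ is subadditive. Since $\beta<1$, part (i) shows that the charge of a potential $g$ at $t$ equals
$$\lim_{x\to t}\frac{g(t)-g(x)}{\omega(x-t)}.\tag{2.6}$$
We fix a constant $c_0\in(0,1/2]$ such that $\omega(c_0r)\le\omega(r)/4$ for $0<r\le10m$.

### 2.2 Green Function and Decomposition

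Let $N\subset[0,m]$ be finite and nonempty, and put $\Delta(x)=\mathrm{dist}(x,N)$. For $z\notin N$, let $G(\cdot,z)$ be the orthogonal projection of $k_z$ onto the functions vanishing on $N$. It is a potential with charge $1$ at $z$ and all other charges in $N$. We call a potential *admissible* if it is nonnegative and has no negative charge outside $N$.

**Lemma 3.** *Let $z\in[-m,3m]\setminus N$.*

*(i) $G(\cdot,z)$ is admissible, and $\omega(\Delta(z))\le G(z,z)\le2\omega(\Delta(z))$.*

*(ii) Every admissible $w$ satisfies $w\ge w(z)G(\cdot,z)/G(z,z)$. Moreover $w(x)\ge\frac34w(z)$ when $|x-z|\le c_0\Delta(z)$.*

*(iii) If $x,z\in[0,m]\setminus N$, $\Delta(x)\le R\le m$, and $(x-R,x+R)$ contains at most $n$ points of $N$, then*
$$G(x,z)\ge c^{\,n+1}\,\Delta(x)^\beta\,\frac{R\,\Delta(z)^{1+\beta}}{(R+|x-z|)^{2+\beta}}.\tag{2.7}$$

The proof is in the Appendix. Estimate (2.7) is in the spirit of the Harnack inequalities for nonlocal operators in [2, 13]. What matters here is that it does not depend on how the $n$ points are spaced.

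Now take $N=\{x_i:y_i=-1\}$. Let $w$ minimize $\frac12\|g\|^2+\sum_{y_i=1}V_\tau(g(x_i))$ among the functions $g$ vanishing on $N$. Then
$$w=\sum_{y_i=1}a(w(x_i))\,G(\cdot,x_i),\tag{2.8}$$
so $w$ is admissible. By (2.6), its charge at $\xi\in N$ is $-\mu_\xi$, where $\mu_\xi=\lim_{x\to\xi}w(x)/\omega(x-\xi)$. The following lemma, also proved in the Appendix, bounds $f$ below by $w$ minus an explicit correction.

**Lemma 4.** *(i) If $\tau\le1$, then for $x\in[0,m]\setminus N$,*
$$w(x)^{q+2}\ge c\sum_{y_i=1,\ \Delta(x_i)\ge1}G(x,x_i)^{q+2}\,\Delta(x_i)^{-1/\theta}.\tag{2.9}$$

*(ii) Let $\xi_0\in N$ and $v=\epsilon+\delta\,\omega(\cdot-\xi_0)$ with $\epsilon,\delta>0$. If $2\delta\le\mu_{\xi_0}$ and $2a(v(\xi))\le\mu_\xi$ for all $\xi\in N$, then $f\ge w-v$.*

### 2.3 Main Results

**Assumption 2.1.** *The marginal $P_X$ has a density with values in $[1/b,b]$. The Bayes rule is constant on each of finitely many intervals partitioning $[0,1]$. For some $0<\rho\le1/4$ and all $x$, $P(y\ne f_c(x)\mid x)=\rho$.*

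Under this assumption the expected excess misclassification error is
$$\mathcal X_m:=\mathbf E\,\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)=(1-2\rho)\,\mathbf E\,P_X\{\mathrm{sgn}(f_{\mathbf z})\ne f_c\}.$$
We begin with a special case.

**Theorem 1.** *Let $K$ be the kernel (2.2) with $\nu=5/8$, let $0<\lambda\le m^{-2}$, and suppose Assumption 2.1 holds. For all sufficiently large $m$, DWD satisfies $c\rho^2\le\mathcal X_m\le C\rho^2$, whereas the SVM satisfies $\mathcal X_m\ge c\rho$.*

The general result has three regimes.

**Theorem 2.** *Let $K$ be the kernel (2.2) and suppose Assumption 2.1 holds. Let $\lambda=\lambda(m)>0$ be any sequence with $\lambda m^{2\nu}\to0$.*

*(i) Let $V$ be a LUM loss (1.1). Then the expected fraction of misclassified sample points tends to $0$, and*
$$c\,\Phi(\rho)\le\liminf_{m\to\infty}\mathcal X_m\le\limsup_{m\to\infty}\mathcal X_m\le C\,\Phi(\rho),$$
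*where, with $\theta=1/((2\nu-1)(q+1))$,*
$$\Phi(\rho)=\begin{cases}\rho,&\theta<1,\\ \rho/\log(1/\rho),&\theta=1,\\ \rho^{\theta},&\theta>1.\end{cases}$$

*(ii) For the hinge loss, $\liminf_{m\to\infty}\mathcal X_m\ge c\rho$.*

There is no lower restriction on $\lambda$, so the theorem includes classifiers that fit every label with probability tending to one. The parameter $p$, when finite, affects only the constants. For every $q$, the exponent $\theta$ becomes arbitrarily large as $\nu\downarrow1/2$.

The result can be expressed through the quantities used in [8]. The covering number exponent of $H^\nu$ is $s=1/\nu$, so $\theta>1$ exactly when $s>2(q+1)/(q+2)$. The target function satisfies $|f_P|\asymp\rho^{-1/(q+1)}$ by [8, (2.3)]. For $\theta>1$ the error therefore has order $|f_P|^{-1/\beta}$: the larger the target function, the smaller the cost of overfitting.

The effect also occurs in higher dimensions, as the case of a single wrong label shows.

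**Theorem 3.** *Let $X=[-1,1]^d$ with $d>q+1$, let $K(x,x')=e^{-|x-x'|}$, and let $0<\lambda\le m^{-2}$. Apply (1.2) to the sample consisting of $(0,-1)$ and $m$ independent uniform points $x_1,\dots,x_m$ labelled $1$. The following hold with probability tending to one.*

*(i) For the LUM loss, $f_{\mathbf z}(x)<0$ when $|x|\le c\,m^{-1/(q+1)}$, and $f_{\mathbf z}(x)>0$ when $x\in X$ and $|x|\ge C\,m^{-1/(q+1)}$.*

*(ii) For the hinge loss, $f_{\mathbf z}(x)<0$ when $|x|\le c\min_i|x_i|$.*

The radius in (ii) has order $m^{-1/d}$ in probability. The exponent in (i) does not depend on the dimension.

## 3 Error Analysis

We work under the hypotheses of Theorem 2. We fix $P$ and take $m$ large, so that in particular $\tau\le1$. A *dyadic* number is one of $1,2,4,\dots$. Put
$$L=\frac1\rho,\qquad I=\sum_{R\le L\text{ dyadic}}R^{1-1/\theta},\qquad A=I^{\frac1{q+2}},\qquad B=A^{-\frac1{q+1}},\qquad r_*=\Big(\frac BA\Big)^{1/\beta}=I^{-\theta}.$$
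Then $B\le1\le A$, and summing the geometric series gives
$$c\,\Phi(\rho)\le\rho r_*\le C\,\Phi(\rho).\tag{3.1}$$

These quantities have the following informal meaning. A wrong label must balance the charges of about $L$ correct ones, which add up to about $A$. By (2.1) its margin is then about $B$. At distance $r$ from it, $f$ behaves like $-B+Ar^\beta$, so its spike has radius about $r_*$.

### 3.1 Upper Bound

In this subsection $N=\{x_i:y_i=-1\}$, and the other inputs are called positive points. Let $t\ge t_0$ be an integer, where $t_0$ is a large constant. We call $z$ *$t$-regular* if the following hold.

- **(R1)** The interval $[z-2L,z+2L]$ contains at most $\log t$ points of $N$.
- **(R2)** For every dyadic $R\in[t^2,\sqrt m]$, each of the $t$ equal parts of $[z+R/2,z+R]$ contains at least $R/(8bt)$ positive points.
- **(R3)** The interval $[z,z+t]$ contains a positive point $x_i$ with $\Delta(x_i)\ge1$.

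**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Let $z\in[0,m]$ be $t$-regular with $\Delta(z)\le\sqrt m$. Then*
$$w(z)\ge t^{-C_1}A\min\{\Delta(z)^\beta,\Delta(z)^{\beta/(q+2)}\}.$$
*If $z\in N$, then $\mu_z\ge t^{-C_1}A$.*

*Proof.* If $z\notin N$, let $x=z$. If $z\in N$, let $x\in[0,m]\setminus N$ be any point with $|x-z|\le1$. Write $\Delta=\Delta(x)$. Call a dyadic $R$ relevant if $\Delta/2\le R\le\max\{L,\Delta\}$, and let $I(\Delta)$ be the sum of $R^{1-1/\theta}$ over relevant $R$.

Let $R\ge t^2$ be relevant. The interval $(z+R/2,z+R)$ contains at most $\log t$ points of $N$. This follows from (R1) if $R\le L$, and from $R\le\Delta$ otherwise. So there are three consecutive parts in (R2) whose union has no point of $N$ in its interior. The middle part contains at least $R/(8bt)$ positive points, and each satisfies $1\le R/(2t)\le\Delta(x_i)\le4R$.

Apply (2.7) with radius $\max\{R,\Delta\}\le2R$ and $n\le\log t$. It gives $G(x,x_i)\ge t^{-C}\Delta^\beta$ for these points. They therefore contribute at least $t^{-C}\Delta^{\beta(q+2)}R^{1-1/\theta}$ to (2.9). Different values of $R$ use different points.

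The relevant $R<t^2$ contribute at most $2t^2$ to $I(\Delta)$. If there are any, then $\Delta<2t^2$. In that case (2.7) with radius $\max\{1,\Delta\}$ shows that the point in (R3) contributes at least $t^{-C}\Delta^{\beta(q+2)}$ to (2.9). Altogether,
$$w(x)^{q+2}\ge t^{-C}\Delta^{\beta(q+2)}I(\Delta).$$

If $\Delta\le1$, then $I(\Delta)=I$. If $\Delta>1$, then $I\le I(\Delta)+\Delta$ and $I(\Delta)\ge c\Delta^{1-1/\theta}$, so $I(\Delta)\ge cI\Delta^{-\beta(q+1)}$. This proves the first claim. The second follows by letting $x\to z$. □

To estimate probabilities we use the Poisson model, in which the number of observations is Poisson with mean $m$. Conditioning this number to equal $m$ recovers our sample. By Stirling's formula, any event is at most $C\sqrt m$ times as likely for our sample as in the Poisson model. If the event depends only on the observations in an interval of mass $\pi\le1/2$, the factor improves to
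$$\frac{\max_j\mathrm{Prob}\{\mathrm{Poisson}(m(1-\pi))=j\}}{\mathrm{Prob}\{\mathrm{Poisson}(m)=m\}}\le C.\tag{3.2}$$

**Lemma 6.** *(i) Suppose that on $[z-2\sqrt m,z+2\sqrt m]$ the positive points form a Poisson process of intensity at least $3/(4b)$. Suppose that there $N$ consists of an independent Poisson process of intensity at most $b\rho$ and at most two fixed points. Then for all $n\ge1$ and $t_0\le t\le\sqrt m$, the point $z$ fails to be $t$-regular with probability at most $C_nt^{-n}$, where $C_n$ depends only on $n$ and $b$.*

*(ii) For the original sample, $\min_{\xi\in N}\mu_\xi\ge m^{-\beta/8}$ with probability tending to one.*

*Proof.* (i) The count in (R1) is at most $2$ plus a Poisson variable of mean at most $4b$. The exponential Markov inequality bounds the failure probability by $C_nt^{-n}$. By the Chernoff bound, (R2) fails with probability at most $\sum_{R\ge t^2}te^{-cR/t}\le Cte^{-ct}$.

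For (R3), take $\lfloor t/3\rfloor$ disjoint blocks of length $3$ in $[z,z+t]$ and discard those containing a fixed point. Each remaining block, independently and with probability at least $c$, misses $N$ and has a positive point in its middle third. So (R3) fails with probability at most $Ce^{-ct}$.

(ii) Fix $\varepsilon>0$. In the Poisson model the total intensity is at most $b$, and the intensity of positive points is at least $\rho/b$ on $[0,m]$. By the arguments for (R1) and (R3) and a union bound, the following hold outside an event of probability $O(1/m)$:

- every interval of length $2$ contains at most $\varepsilon\log m$ points;
- every subinterval of $[0,m]$ of length $\log^2m$ contains a positive point with $\Delta(x_i)\ge1$.

Hence they hold for the original sample with probability tending to one. Then (2.7) with $R=1$ and (2.9) give $w(x)\ge cm^{-C\varepsilon}(\log m)^{-C}\Delta(x)^\beta$ for all $x\in[0,m]$ with $\Delta(x)\le1$. Choose $\varepsilon$ small and let $x\to\xi$. □

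**Proposition 1.** *For a LUM loss, $\limsup_m\mathcal X_m\le C\rho r_*$.*

*Proof.* Let $x_*$ be an interior point of one of the intervals in Assumption 2.1, and put $x=mx_*$. By symmetry, suppose that the Bayes label there is $1$. By Fatou's lemma it suffices to prove $\limsup_m\mathrm{Prob}\{f(x)\le0\}\le C\rho r_*$.

*Step 1. A good event.* Let $\xi_0$ be the point of $N$ nearest to $x$, and let $\Delta=|x-\xi_0|$. With a large constant $C_2$, define
$$Q=\frac{A\min\{\Delta^\beta,\Delta^{\beta/(q+2)}\}}{B(1+\Delta/L)^\beta},\qquad t=\Big\lfloor\Big(\frac Q{C_2}\Big)^{\frac1{4C_1}}\Big\rfloor,\qquad t_\xi=\Big\lfloor t\Big(1+\frac{|\xi-\xi_0|}L\Big)^{\frac\beta{2C_1}}\Big\rfloor.$$
The number $Q$ is bounded uniformly in $\Delta$ and $m$. So for large $m$ we have $t_\xi\le\sqrt m$ whenever $\xi\in N$ and $|\xi-x|\le\sqrt m$.

Let $\mathcal G$ be the event that $\Delta\le\sqrt m/2$, that $t\ge t_0$, that $x$ is $t$-regular, and that every $\xi\in N$ with $|\xi-x|\le\sqrt m$ is $t_\xi$-regular.

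*Step 2. Correct classification.* Suppose that $\mathcal G$ and the event of Lemma 6(ii) both occur, and put $Z=t^{C_1}$. Then
$$\mu_\xi\ge AZ^{-1}(1+|\xi-\xi_0|/L)^{-\beta/2}\qquad\text{for all }\xi\in N.\tag{3.3}$$
For $|\xi-x|\le\sqrt m$ this is Lemma 5. For the other $\xi$ the right side is $O(m^{-\beta/4})$, so Lemma 6(ii) applies.

In Lemma 4(ii) take $\delta=B/(2ZL^\beta)$ and $\epsilon=C_3Z^3B$ with $C_3\ge1$. Then $2\delta\le\mu_{\xi_0}$. By (2.5) and the inequality of arithmetic and geometric means,
$$v(\xi)\ge c\sqrt{C_3}\,BZ(1+|\xi-\xi_0|/L)^{\beta/2}.$$
Since $B^{-q-1}=A$, (2.1) and (3.3) give $2a(v(\xi))\le\mu_\xi$ once $C_3$ is a large enough constant. Lemmas 4(ii) and 5 now yield
$$f(x)\ge w(x)-v(x)\ge Z^{-1}B(1+\Delta/L)^\beta\,(Q-CZ^4).$$
As $Z^4\le Q/C_2$, this is positive when $C_2$ is large.

*Step 3. Probability of the good event.* The event $\mathcal G$ depends only on the observations within $3\sqrt m$ of $x$. For large $m$ this window lies in a region with Bayes label $1$, and by (3.2) we may use the Poisson model. There $\mathrm{Prob}\{\Delta>\sqrt m/2\}\to0$, and on $[0,\sqrt m/2]$ the variable $\Delta$ has density at most $2b\rho e^{-2\rho\Delta/b}$.

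Given $\xi_0$, the rest of $N$ is a Poisson process outside $[x-\Delta,x+\Delta]$, independent of the positive points. The Mecke formula [15, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\Lambda$ satisfies $\mathbf E\sum_{\xi\in\Pi}F(\xi,\Pi)=\int\mathbf EF(\xi,\Pi\cup\{\xi\})\,d\Lambda(\xi)$ for $F\ge0$. Together with Lemma 6(i), it shows that when $\Delta\le\sqrt m/2$ and $t\ge t_0$,
$$\mathrm{Prob}\{\mathcal G^c\mid\xi_0\}\le C_nt^{-n}\Big(2+b\rho\int_{\mathbb R}(1+|s|/L)^{-\frac{n\beta}{2C_1}}ds\Big).$$
Take $n=8C_1(q+2)/\beta$. The bracket is then bounded by a constant, because $\rho L=1$. If $t<t_0$, then $Q\le C$. So in either case, using $r_*\le1$,
$$\mathrm{Prob}\{\mathcal G^c\mid\xi_0\}\le C\min\{1,Q^{-2(q+2)/\beta}\}\le C(1+\rho\Delta)^{2(q+2)}\min\{1,(r_*/\Delta)^2\}.$$
Integrating against the density of $\Delta$ gives $\mathrm{Prob}(\mathcal G^c)\le C\rho r_*+o(1)$. □

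### 3.2 Lower Bound by Total Charge

Let $\Gamma$ be the inverse of the matrix $(k(x_i,x_j))_{i,j}$. For $h\in\mathbb R^m$, the potential with charges $(\Gamma h)_i$ at the points $x_i$ is the interpolant of $h$ of least norm, and its squared norm is $h^\top\Gamma h$. If $0\le h_i\le1$ for all $i$, this interpolant has values in $[0,1]$ by the maximum principle.

Apply this and (2.6) to the unit vectors and to $\mathbf 1$. We obtain $\gamma_{ij}:=-\Gamma_{ij}\ge0$ for $i\ne j$, and $\kappa_i:=(\Gamma\mathbf 1)_i\ge0$. Thus
$$(\Gamma h)_i=\kappa_ih_i+\sum_{j\ne i}\gamma_{ij}(h_i-h_j).\tag{3.4}$$
Summing over $T=\{i:h_i>0\}$ and using symmetry gives
$$\sum_{i\in T}(\Gamma h)_i\ge\sum_{i\in T,\ j\notin T}\gamma_{ij}h_i\ge0.\tag{3.5}$$

Let $F=\{j:y_j\ne f_c(x_j)\}$ and $\delta_j=\min\{1,\min_{i\ne j}|x_i-x_j|\}$. The next proof starts from a discrete form of the $L^1$ estimate of Brezis and Strauss [3].

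**Lemma 7.** *The coefficients in (2.3) satisfy $\mathbf E\sum_i\alpha_i\le C\rho Am$ for all large $m$.*

*Proof. Step 1.* Let $h\in\mathbb R^m$ and $T=\{i:h_i>f(x_i)\}$. By (3.5) for the vector $(h_i-f(x_i))_i$, we have $\sum_{i\in T}y_i\alpha_i\le\|\Gamma h\|_1$. If $i\in T$ and $y_i=-1$, or if $i\notin T$ and $y_i=1$, then $\alpha_i\le a(y_ih_i)$ by monotonicity. This bounds the sum of $\alpha_i$ over $y_i=1$. The sum over $y_i=-1$ is symmetric, so
$$\sum_i\alpha_i\le2\|\Gamma h\|_1+2\sum_ia(y_ih_i).\tag{3.6}$$

*Step 2.* Put $\sigma_i=f_c(x_i)$ and choose $h_i=\sigma_iH_i$, where
$$H_i=\min\Big\{AL^\beta,\ \min_{j\in F}H^j_i\Big\},\qquad H^j_i=A\Big(\frac{\omega(x_i-x_j)}{\omega(\delta_j)}-\frac12\Big).$$
Let $D_i$ be the distance from $x_i$ to $\{x_j:j\in F\}$, truncated to lie in $[1,L]$. Then $H_i=-A/2$ for $i\in F$, and $H_i\ge cAD_i^\beta$ otherwise. Hence $y_ih_i\ge cAD_i^\beta$ for all $i$.

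Since $\mathrm{Prob}\{D_i\le r\}\le C\rho r$ for $r\ge1$, a dyadic decomposition gives $\mathbf ED_i^{-1/\theta}\le C\rho I$. By (2.1),
$$\mathbf E\sum_ia(y_ih_i)\le CA^{-q-1}\rho Im=C\rho Am.$$

*Step 3.* The vector $H^j$ is a positive constant minus $A/\omega(\delta_j)$ times the $j$th column of $\Gamma^{-1}$. So $(\Gamma H^j)_i\ge0$ for $i\ne j$, and $(\Gamma H^j)_j\ge-A/\omega(\delta_j)$. By (3.4), $(\Gamma H)_i\ge(\Gamma H^j)_i$ if $H_i=H_i^j$, and $(\Gamma H)_i\ge0$ if $H_i=AL^\beta$. Thus the negative parts of the entries of $\Gamma H$ sum to at most $\sum_{j\in F}A/\omega(\delta_j)$. Moreover,
$$\sum_i(\Gamma H)_i=\sum_i\kappa_iH_i,\qquad(\Gamma h)_i-\sigma_i(\Gamma H)_i=\sum_{j\ne i}\gamma_{ij}(\sigma_i-\sigma_j)H_j.$$
Since $|H_i|\le AL^\beta$ and $\sigma^\top\Gamma\sigma=\sum_i\kappa_i+\sum_{i\ne j}\gamma_{ij}|\sigma_i-\sigma_j|$, it follows that
$$\|\Gamma h\|_1\le2\sum_{j\in F}\frac A{\omega(\delta_j)}+AL^\beta\,\sigma^\top\Gamma\sigma.$$
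The first term has expectation at most $C\rho Am$. Indeed, $F$ is independent of the inputs, $\mathrm{Prob}\{\delta_j<r\}\le2br$ for $r\le1$, and $\beta<1$.

For the second term, let $E$ be the finite set of endpoints of the stretched intervals in Assumption 2.1, and let $\delta=\min\{1,\min_i\mathrm{dist}(x_i,E)\}$. The function $g=f_c\min\{1,\mathrm{dist}(\cdot,E)/\delta\}$, extended by zero, interpolates $\sigma$. It satisfies $\int|g(s+t)-g(s)|^2ds\le C_E\min\{|t|,t^2/\delta\}$, where $C_E$ may also depend on $|E|$. By (2.4) and (2.5), $\sigma^\top\Gamma\sigma\le\|g\|^2\le C_E\delta^{-\beta}$. This has expectation bounded in $m$, so the lemma follows from (3.6). □

By symmetry we may suppose that $P_X\{f_c=1\}\ge1/2$. Let $F_0$ be the set of $j\in F$ such that $\delta_j=1$ and $[x_j-1,x_j+1]$ lies in the part of $[0,m]$ with Bayes label $1$. For large $m$,
$$\mathbf E|F_0|\ge\tfrac14\rho m(1-2b/m)^{m-1}\ge c\rho m.\tag{3.7}$$
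Let $\ell_j$ be the interpolant of the $j$th unit vector. It equals $G(\cdot,x_j)/G(x_j,x_j)$ for $N=\{x_i:i\ne j\}$. Lemma 3 therefore gives
$$\Gamma_{jj}\le1/\omega(\delta_j),\qquad \ell_j(x)\ge3/4\quad\text{for }|x-x_j|\le c_0\delta_j.\tag{3.8}$$

**Proposition 2.** *For a LUM loss, $\liminf_m\mathcal X_m\ge c\rho r_*$.*

*Proof.* Write $f=w^+-w^-$, where $w^\pm=\sum_i(\pm f(x_i))_+\ell_i\ge0$, and let $T=\{i:f(x_i)>0\}$. For $j\notin T$, the charge of $w^+$ at $x_j$ is $-e_j$, where $e_j=\sum_{i\in T}\gamma_{ij}f(x_i)$. Put $e_j=0$ for $j\in T$. By (3.5), $\sum_je_j\le\sum_i\alpha_i$.

By Lemma 7, (3.7) and Markov's inequality, there is a constant $C_4$ such that the expected number of $j\in F_0$ with $\alpha_j+e_j\le C_4A$ is at least $c\rho m$. Fix such a $j$. Since $\tau\to0$, (2.1) gives $f(x_j)\le-cB$ for large $m$. By (3.8),
$$w^-(x)\ge cB\qquad\text{for }|x-x_j|\le c_0.$$

Now let $N$ be the set of all inputs, so that $w^+$ is admissible. Let $0<|x-x_j|\le c_0$, and let $x'\ne x_j$ be close to $x_j$. Estimate (2.7) with $R=|x-x_j|=\Delta(x)$ and $n=1$ gives $G(x',x)\ge c|x'-x_j|^\beta$. By Lemma 3(i) and (ii),
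$$w^+(x')\ge c\,w^+(x)\,\frac{|x'-x_j|^\beta}{|x-x_j|^{\beta}}.$$
Letting $x'\to x_j$ and using (2.6), we get $w^+(x)\le Ce_j|x-x_j|^\beta\le CA|x-x_j|^\beta$.

Hence $f<0$ within distance $cr_*$ of $x_j$. These intervals are disjoint, have Bayes label $1$, and each has mass at least $cr_*/m$. □

**Proof of Theorem 2.** The bounds in (i) follow from Propositions 1 and 2 and (3.1). A misclassified sample point has $\alpha_i\ge c\tau^{-q-1}$. By Lemma 7, the expected fraction of such points is at most $C\rho A\tau^{q+1}$, which tends to $0$.

For (ii), put $f(x)=f_{\mathbf z}(x/m)$. The optimality conditions give $f=\sum_iy_i\alpha_ik_{x_i}$ with $\alpha_i\ge0$. Here $\alpha_i=0$ if $y_if(x_i)>1$, and $\alpha_i=1/(2\lambda m^{2\nu})$ if $y_if(x_i)<1$. The maximum principle gives $|f|\le1$.

For $j\in F_0$, (3.4) and (3.8) give $\alpha_j\le2\Gamma_{jj}\le C$. Thus $f(x_j)=-1$ for large $m$. Then $f+2\ell_j\le1$ at all inputs, and hence everywhere. By (3.8), $f\le-1/2$ within distance $c_0$ of $x_j$, and (3.7) finishes the proof. □

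**Proof of Theorem 1.** Take $p=q=1$ and $\nu=5/8$ in Theorem 2. Then $\theta=2$ and $\lambda m^{2\nu}\le m^{-3/4}$. □

**Proof of Theorem 3.** Here we do not stretch $X$. The RKHS of $K$ on $\mathbb R^d$ is $H^{(d+1)/2}$ with an equivalent norm. Put $(x_0,y_0)=(0,-1)$. Every function $f=\sum_{i=0}^my_i\alpha_iK(x_i,\cdot)$ satisfies
$$f(x)=f(0)e^{-|x|}+\sum_{i\ge1}\alpha_i\big(e^{-|x-x_i|}-e^{-|x|-|x_i|}\big),\qquad \alpha_0=\sum_{i\ge1}\alpha_ie^{-|x_i|}-f(0).\tag{3.9}$$
Each bracket lies in $[0,2|x|]$. If $x\in X$, $x\cdot x_i\ge0$ and $|x_i|\ge1/2$, the bracket is at least $c|x|$, because then $|x|+|x_i|-|x-x_i|\ge|x||x_i|/(|x|+|x_i|)$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on $X$.

(i) Put $U=m^{1/(q+2)}$ and $r=m^{-1/(q+1)}$, so that $Ur=U^{-1/(q+1)}$. Since $d>q+1$, the following hold with probability tending to one:

- $\min_{i\ge1}|x_i|\ge r\log m$;
- $\sum_{i\ge1}|x_i|^{-q-1}\le Cm$;
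- each orthant contains at least $cm$ points with $|x_i|\ge1/2$.

Let $\tau=(2\lambda(m+1))^{1/(q+2)}$, so that $\tau\le C/U=o(Ur)$. The function $f=\tau f_{\mathbf z}$ minimizes $\frac12\|g\|^2+\sum_{i\ge0}V_\tau(y_ig(x_i))$, and its coefficients are $\alpha_i=a(y_if(x_i))$.

The trial function $g=U(1-r)\chi-UK(0,\cdot)$ satisfies $g(0)=-Ur$ and $g(x_i)\ge cU|x_i|$ for $i\ge1$. By Lemma 1 its objective value is at most $CU^2$. Hence $|f|\le CU$, and so $\alpha_i\ge cU^{-q-1}=cU/m$.

If $f(0)<0$, then $\alpha_0\ge cU$ by (3.9), and (2.1) gives $|f(0)|\le CUr$. In any case, (3.9) yields
$$f(x)\ge cU|x|-CUr,\qquad x\in X.$$
In particular $f(x_i)\ge cU|x_i|$ for $i\ge1$. Therefore $\sum_{i\ge1}\alpha_i\le CU$ and $\alpha_0\le CU$. Now (2.1) gives $f(0)\le-cUr$, and (3.9) gives $f(x)\le-cUr+CU|x|$ on $X$. These two bounds prove (i).

(ii) Let $\delta=\min_{i\ge1}|x_i|$; we may assume $\delta\le1$. Take a smooth $\varphi$ supported in the unit ball with $\varphi(0)=1$, and put $g=\chi-2\varphi(\cdot/\delta)$. Then $y_ig(x_i)=1$ for all $i\ge0$, and $\|f_{\mathbf z}\|^2\le\|g\|^2\le C/\delta$. So the coefficients of $f_{\mathbf z}$ satisfy $\sum_{i\ge0}\alpha_i=\langle f_{\mathbf z},g\rangle\le C/\delta$.

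Since $d\ge2$, this is smaller than $1/(2\lambda(m+1))$ with probability tending to one. The optimality conditions then force $f_{\mathbf z}(0)\le-1$. By (3.9), $f_{\mathbf z}(x)\le-e^{-|x|}+C|x|/\delta$, which proves (ii). □

## 4 Discussion

The absence of a zero in the LUM loss can protect against overfitting. In the setting of Theorem 2 the SVM piles its data at margin $1$, so its spikes do not narrow as wrong labels become rarer. A LUM with $\theta\ge1$ collects a contribution from the whole run of correct labels around each wrong one, and its spikes narrow at the rate $r_*$.

Theorem 2 is limited to one dimension because its proof uses the maximum principle. Theorem 3 covers all $d>q+1$, but only one wrong label. We have not determined the error for a positive fraction of wrong labels when $d\ge2$, where clusters of wrong labels may change the exponent.

## Appendix

**Proof of Lemma 2.** The Fourier transform of $\phi$ is $(m^{-2}+\zeta^2)^{-\nu}$. Put $h_\sigma(t)=(4\pi\sigma)^{-1/2}e^{-t^2/(4\sigma)-\sigma/m^2}$, whose Fourier transform is $e^{-\sigma(m^{-2}+\zeta^2)}$. For positive constants $c_\nu,c_\nu'$ and all $u>0$,
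$$u^{-\nu}=c_\nu\int_0^\infty e^{-\sigma u}\sigma^{\nu-1}d\sigma,\qquad u^\nu=c'_\nu\int_0^\infty(1-e^{-\sigma u})\sigma^{-1-\nu}d\sigma.$$
Hence $\phi=c_\nu\int_0^\infty h_\sigma\sigma^{\nu-1}d\sigma$, which gives the qualitative properties of $\phi$. Also
$$(m^{-2}+\zeta^2)^\nu=m^{-2\nu}+\int(1-\cos\zeta t)J(t)\,dt,\qquad J=c'_\nu\int_0^\infty h_\sigma\sigma^{-1-\nu}d\sigma.$$
Plancherel's theorem gives (2.4). The substitution $\sigma=t^2s$ gives (2.5), since $e^{-100s}\le e^{-\sigma/m^2}\le1$ for $|t|\le10m$.

For (ii), the function $h=(g-u)_+$ belongs to the RKHS by (2.4). The reproducing property gives $\langle g,h\rangle=\sum_je_jh(t_j)\le0$, while (2.4) gives $\langle g,h\rangle\ge m^{-2\nu}\int h^2$. Thus $h=0$. □

**Proof of Lemma 3.** (i) Apply the maximum principle to $-G(\cdot,z)$ with level $0$, and to $k_z-G(\cdot,z)$ with level $\phi(\Delta(z))$. This gives admissibility and the lower bound. For the upper bound, $G(z,z)\le\|k_z-k_\xi\|^2=2\omega(z-\xi)$ for every $\xi\in N$.

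(ii) The potential $w(z)G(\cdot,z)/G(z,z)-w$ has positive charges only in $N\cup\{z\}$, where it is nonpositive. So it is nonpositive everywhere. The same argument applies to $w(z)k_z/\omega(\Delta(z))-w$ with level $w(z)\phi(\Delta(z))/\omega(\Delta(z))$. It gives $w(x)\ge w(z)\big(1-\omega(x-z)/\omega(\Delta(z))\big)$, and the claim follows from the choice of $c_0$.

(iii) Put $w=G(\cdot,z)$ and
$$M(r)=r\int_{-m}^{2m}\frac{w(s)\,ds}{(r+|s-x|)^{2+\beta}}.$$

*Step 1.* We show that for $t\in[0,2m]\setminus N$,
$$w(t)\ge c\,\Delta(t)^{1+\beta}\int_{-m}^{2m}\frac{w(s)\,ds}{(\Delta(t)+|s-t|)^{2+\beta}}.\tag{A.1}$$
Let $r=c_0\Delta(t)/2$. If $|s-t|\le r$, then $|s-t|\le c_0\Delta(s)$, so $w(s)\le2w(t)$ by (ii). Write $w=w_1+w_2$ with $w_2=(w-2w(t))_+$. Let $\varphi=\varphi_0((\cdot-t)/r)$, where $\varphi_0$ is a fixed smooth probability density supported in $[-1,1]$.

The support of $\varphi$ misses $N$, so $\langle w,\varphi\rangle\ge0$. Also $w_2\varphi=0$. By (2.4),
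$$\iint w_2(s)\varphi(s')J(s-s')\,ds\,ds'=-\langle w_2,\varphi\rangle\le\langle w_1,\varphi\rangle=\int w_1\,\mathcal L\varphi,$$
where $\mathcal L\varphi=m^{-2\nu}\varphi+\frac12\int\big(2\varphi-\varphi(\cdot+h)-\varphi(\cdot-h)\big)J(h)\,dh$. We have $0\le w_1\le2w(t)$ and
$$\|\mathcal L\varphi\|_{L^1}\le rm^{-1-\beta}+C\int\min\{r,h^2/r\}\,|h|^{-2-\beta}dh\le Cr^{-\beta}.$$
The lower bound on $J$ now gives (A.1) with $w_2$ in place of $w$ in the integral. With $w_1$ in its place, (A.1) follows directly from $w_1\le2w(t)$. Adding the two estimates proves (A.1).

*Step 2.* Suppose that $\Delta(x)\le r<r'\le m$ and that no $\xi\in N$ satisfies $r<|\xi-x|<r'$. We show that $M(r')\le CM(r)$.

Put $\Lambda=1/c_0$. If $r'\le4\Lambda^2r$, use $M(r')\le(r'/r)M(r)$. Otherwise let $u=r'/(2\Lambda)>2\Lambda r$ and $t=x+u$. Then $u/2\le\Delta(t)\le2u$, so (A.1) gives $w(t)\ge cu^\beta M(r')$. Consider
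$$\Psi(s)=\omega(s-x)-2\omega(s-t)+2\omega(u)-3\omega(r).$$
This is $2k_t-k_x$ minus a constant. The constant is nonnegative, because $4\omega(u)\le\omega(\Lambda u)\le\phi(0)$.

By subadditivity, $\Psi(s)\le0$ for $|s-x|\le r$, and $\Psi(s)\le3\omega(u)-\omega(s-t)$ for all $s$. The latter bound gives $\Psi(t)\le3\omega(u)$. It also gives $\Psi(s)\le0$ for $|s-x|\ge r'$, since then $|s-t|\ge\Lambda u$. Thus $w(t)\Psi/(3\omega(u))\le w$ on $N\cup\{t\}$, and by the maximum principle this holds everywhere.

For $s\in[x+\Lambda r,x+2\Lambda r]$ we have $|s-t|\le u$, so $\Psi(s)\ge\omega(\Lambda r)-3\omega(r)\ge\omega(r)$. Hence $w\ge cr^\beta M(r')$ on this interval. Integrating over it gives $M(r)\ge cM(r')$.

*Step 3.* The distances from $x$ to the points of $N$ cut $[\Delta(x),R]$ into at most $n$ ranges of the kind treated in Step 2. Together with (A.1) at $t=x$, this gives
$$w(x)\ge c\Delta(x)^\beta M(\Delta(x))\ge c^{\,n+1}\Delta(x)^\beta M(R).$$
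Finally, $w\ge c\Delta(z)^\beta$ within distance $c_0\Delta(z)$ of $z$, by (i) and (ii). Since $\Delta(z)\le R+|x-z|$, integration over this interval gives $M(R)\ge cR\Delta(z)^{1+\beta}(R+|x-z|)^{-2-\beta}$. This proves (2.7). □

**Proof of Lemma 4.** (i) Let $y_i=1$ and $\Delta(x_i)\ge1$. By (2.8), Lemma 3(i) and (2.1), $w(x_i)\ge c(1+w(x_i))^{-q-1}$. Hence $w(x_i)\ge c\ge c\tau$, and so $a(w(x_i))\ge c\,w(x_i)^{-q-1}$. Lemma 3 also gives $w(x_i)\le Cw(x)\Delta(x_i)^\beta/G(x,x_i)$. Insert these bounds into (2.8), drop the other terms, and multiply by $w(x)^{q+1}$.

(ii) Let $g=w-f+\delta k_{\xi_0}$ and $u=\epsilon+\delta\phi(0)$, so that $g-u=w-f-v$. Consider an input at which $g>u$.

If it is a point $x_i$ with $y_i=1$, then $w(x_i)>f(x_i)$. The charge of $g$ there is $a(w(x_i))-a(f(x_i))\le0$.

If it is a point $\xi\in N$, then $-f(\xi)>v(\xi)$. The charge of $g$ there is at most $-\mu_\xi+a(v(\xi))+\delta\mathbf 1_{\{\xi=\xi_0\}}\le0$.

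So $g\le u$ wherever its charge is positive, and the maximum principle gives $f\ge w-v$. □
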